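# A DIMENSION-FREE RANK BOUND FOR CORRELATION MATRICES UNDER LINEAR EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest low-rank correlation matrix problem with $m$ additional linear equations may be infeasible. The Barvinok–Pataki theorem guarantees a feasible matrix of rank $O(\sqrt{n+m})$ whenever the equations are satisfied by some correlation matrix of order $n$. We show that if they are satisfied by a correlation matrix with spectrum in $[\varepsilon,K]$, $\varepsilon>0$, then they are satisfied exactly by one of rank $O(\sqrt m+\varepsilon^{-2}\log(2K/\varepsilon))$, whatever the value of $n$. The bound is optimal up to a constant factor when $\varepsilon\le 1/2$ and $K\ge\varepsilon^{-10}$. If the identity matrix satisfies the equations, rank $16\sqrt m$ suffices. With no upper bound on the spectrum, a deterministic method produces a solution of rank $O(\sqrt m+\varepsilon^{-2}\log n)$ that changes no correlation by more than $3\varepsilon$.

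**Key words.** low-rank correlation matrix, semidefinite programming, Barvinok–Pataki bound, exact calibration, rank reduction

**AMS subject classifications.** 90C22, 15B48, 52A20

## 1. Introduction.

In this paper, we determine how small the rank can be in the problem

$$
\begin{array}{ll}
\min\limits_{X\in\mathcal S^n} & \frac12\|X-C\|^2\\
\text{s.t.} & \operatorname{diag}(X)=e,\ X\succeq0,\\
& \langle A_j,X\rangle=b_j,\quad j=1,\dots,m,\\
& \operatorname{rank}(X)\le r,
\end{array}\tag{1}
$$

where $C,A_1,\dots,A_m$ are given symmetric matrices, $m\ge1$, and $e$ is the vector of all ones. We write $\mathcal F$ for the convex set defined by all constraints of (1) except the last.

In finance, $r$ is the number of factors driving $n$ assets or forward rates. The equations express prescribed correlations, portfolio variances, or linearized calibration conditions [8]. Simon and Abell [20] treat constraints of the form $X_{ij}=0$, and Gao and Sun [9] treat bounds on the correlations. Li and Qi [17, sect. 5.4(f)] point out that their sequential method extends to general linear equations.

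Without the equations, (1) is feasible for every $r\ge1$. With them, an algorithm can succeed only if $r$ is large enough. This raises the question of how many factors an exact calibration needs.

To our knowledge, the best general answer is that of Barvinok [3, 4] and Pataki [19]: a nonempty $\mathcal F$ contains a matrix of rank at most $\sqrt{2(n+m)}$. The unit diagonal is counted as $n$ equations, so the bound grows like $\sqrt n$ even for $m=1$. For degenerate data this cannot be avoided. There are extreme correlation matrices of every rank $r$ with $r(r+1)/2\le n$ [10]. If $\Pi$ projects onto the kernel of such a matrix, the single equation $\langle\Pi,X\rangle=0$ isolates it.

Smaller ranks are known in other settings. Random projection [13, 21], discrepancy methods [12], and rank-constrained Grothendieck inequalities [7] give up exactness, in either the equations or the objective. Bounds through treewidth [16] require a sparse pattern. Barvinok and Rudelson [5] obtain exact rank-one solutions when the squares of an orthonormal basis of the constraints have a small sum. Their condition fails whenever a diagonal entry is among the constraints.

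Our main result is that a well-conditioned point of $\mathcal F$ removes the dependence on $n$ altogether. Its proof is postponed to section 5.

**THEOREM 1.1.** *There is an absolute constant $c_1$ with the following property. Let $0<\varepsilon\le1\le K$, and suppose that some $X_0\in\mathcal F$ satisfies $\varepsilon I\preceq X_0\preceq KI$. Then $\mathcal F$ contains a matrix $X$ with*

$$
\operatorname{rank}(X)\le c_1\Big(\sqrt m+\varepsilon^{-2}\log\frac{2K}{\varepsilon}\Big).\tag{2}
$$

*If $I\in\mathcal F$, then $\mathcal F$ contains a matrix of rank at most $16\sqrt m$.*

No assumption is made on the matrices $A_j$. Both terms in (2) are needed.

**THEOREM 1.2.** *There is an absolute constant $c_2>0$ with the following property. For all $m\ge1$, $0<\varepsilon\le1/2$, and $K\ge\varepsilon^{-10}$, there is an instance, of some order $n$, that satisfies the hypothesis of Theorem 1.1 and in which every $X\in\mathcal F$ has*

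$$
\operatorname{rank}(X)\ge c_2\big(\sqrt m+\varepsilon^{-2}\log K\big).
$$

One may always take $K=n$ in Theorem 1.1. At that cost, we can compute the matrix and keep it close to $X_0$.

**THEOREM 1.3.** *Let $X_0\in\mathcal F$ satisfy $X_0\succeq\varepsilon I$ with $\varepsilon>0$. Then there is $X\in\mathcal F$ with*

$$
\operatorname{rank}(X)\le23\sqrt m+7200\,\varepsilon^{-2}\log(2n),\qquad \max_{i,l}|X_{il}-(X_0)_{il}|\le3\varepsilon .
$$

*Given $X_0$, it can be found deterministically by polynomially many real arithmetic operations, elementary function evaluations, and eigenvalue decompositions.*

The main new device is a procedure that repeatedly identifies two variables up to sign. It stops with $O(m)$ variables and a system that is still exactly feasible. Only then is the Barvinok–Pataki theorem applied. The procedure absorbs small errors in the equations, and the rest of the proof produces a low-rank matrix whose errors are that small.

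Section 2 collects standard facts. Section 3 treats systems that are nearly satisfied by the identity. Section 4 gives two rank reductions that control the diagonal approximately. These are combined in section 5, where we also draw a consequence for the optimal value of (1). Section 6 proves Theorem 1.2, and section 7 concludes.

Notation: $\mathcal S^n$ is the space of real symmetric matrices with the trace inner product. The Frobenius, spectral, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm of a vector. The Hadamard product is $\circ$. A matrix is *hollow* if its diagonal is zero.

## 2. Preliminaries.

Since the diagonal is fixed, we may replace each $A_j$ by its hollow part and adjust $b_j$. Let $\mathcal L$ be the span of the resulting matrices, so that $\dim\mathcal L\le m$. Given $X_0\in\mathcal F$, a correlation matrix $X$ lies in $\mathcal F$ if and only if

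$$
\langle A,X\rangle=\langle A,X_0\rangle\qquad\forall\,A\in\mathcal L .\tag{3}
$$

### 2.1. Standard facts.

We use the following results.

(i) If $M$ linear equations have a positive semidefinite solution, they have one whose rank $r$ satisfies $r(r+1)/2\le M$ [3, 19]. It is obtained from any given solution by repeatedly moving to the boundary of the current face.

(ii) For symmetric matrices, $\|B\circ B'\|_2\le\|B\|_2\|B'\|_2$. If $R$ is a correlation matrix and $B\preceq KI$, then $B\circ R\preceq KI$.

(iii) If $g\sim N(0,\Sigma)$ and $f$ is smooth, then $\operatorname{Var}f(g)\le\|\Sigma\|_2\,\mathbb E|\nabla f(g)|^2$. For $0\le\delta\le1$, we have $\mathbb P(\chi_k^2>(1+\delta)k)\le\exp(-k\delta^2/8)$.

(iv) Every finite-dimensional normed space has an Auerbach basis. This is a basis of unit vectors in which each coordinate of a vector is bounded in absolute value by the norm of that vector.

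(v) Fix a probability measure, a family of measurable sets of VC dimension at most $D$, and $0<\beta\le1/2$. Then some set of $O(D\beta^{-1}\log(1/\beta))$ points meets every member of measure at least $\beta$. This is the $\varepsilon$-net theorem [11].

### 2.2. Quadratic functions on the cube.

Let $\mathcal Q_N$ be the space of functions

$$
F(x)=a+\sum_{u<v}A_{uv}x_ux_v,\qquad x\in\{\pm1\}^N,
$$

with the inner product $\mathbb E[FG]$ for the uniform measure.

**LEMMA 2.1.** *For $F,G\in\mathcal Q_N$,*

$$
\sum_{u<v}\big(\mathbb E[FG\,x_ux_v]\big)^2\le10\,\mathbb E[F^2]\,\mathbb E[G^2].
$$

*Proof.* Let $F$ and $G$ have coefficients $(a,A)$ and $(b,B)$, with $A,B$ hollow and symmetric. Put $\alpha=\|A\|/\sqrt2$ and $\beta=\|B\|/\sqrt2$. Then $\mathbb EF^2=a^2+\alpha^2$ and $\mathbb EG^2=b^2+\beta^2$. For $u\ne v$,

$$
\mathbb E[FG\,x_ux_v]=(aB+bA+AB+BA)_{uv}.\tag{4}
$$

Since $\|AB+BA\|\le4\alpha\beta$, the square root of the sum in the lemma is at most $|a|\beta+|b|\alpha+2\sqrt2\,\alpha\beta$. By the Cauchy–Schwarz inequality, this is at most $\sqrt{10}\,(a^2+\alpha^2)^{1/2}(b^2+\beta^2)^{1/2}$. □

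## 3. Exact solutions near the identity.

This section has two parts. The first handles right-hand sides that are small relative to the Frobenius norm. The second handles the larger class that arises in section 5.

### 3.1. The merging algorithm.

For a subspace $\mathcal V\subset\mathcal Q_N$, let $h$ be the component of the constant function $1$ orthogonal to $\mathcal V$. Define

$$
\psi(\mathcal V):=1-\mathbb Eh^2=1-\min_{F\in\mathcal V}\mathbb E(1-F)^2=\sup_{0\ne F\in\mathcal V}\frac{(\mathbb EF)^2}{\mathbb EF^2},
$$

with $\psi(\{0\})=0$. We have $\mathbb Eh=\mathbb Eh^2=1-\psi$. Thus $\psi$ measures how far the functions in $\mathcal V$ are from having mean zero.

ALGORITHM 3.1.

**(S.0)** Given a space $\mathcal L$ of hollow matrices of dimension at most $m$ and a linear functional $\ell$ on it, set $N:=n$ and
$$\mathcal V:=\{x\mapsto x^TAx-\ell(A):A\in\mathcal L\}.$$

**(S.1)** If $N\le127m$, stop. Otherwise compute $h$ and an orthonormal basis $(f_j)$ of $\mathcal V$. For $u<v$, form
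$$H^{uv}:=\big(\mathbb E[f_jf_l\,x_ux_v]\big)_{j,l},\qquad w^{uv}:=\big(\mathbb E[f_jh\,x_ux_v]\big)_j .$$

**(S.2)** Choose $u<v$ minimizing $\|H^{uv}\|^2/m+|w^{uv}|^2$. Choose $s\in\{\pm1\}$ with $s\,\mathbb E[h^2x_ux_v]\ge0$.

**(S.3)** Substitute $x_v=sx_u$ in all functions of $\mathcal V$, set $N:=N-1$, and go to (S.1).

**PROPOSITION 3.2.** *Let $\mathcal L$ be a space of hollow symmetric matrices of dimension at most $m$. Let $\ell$ be a linear functional with $|\ell(A)|\le\|A\|/20$ on $\mathcal L$. Then there is a correlation matrix $Y$ of rank at most $16\sqrt m$ such that $\langle A,Y\rangle=\ell(A)$ for all $A\in\mathcal L$.*

*Proof.* We run Algorithm 3.1. The function $x^TAx-\ell(A)$ has mean $-\ell(A)$ and variance $2\|A\|^2$. Hence $\psi\le1/800$ at the start.

Consider an iteration with $N>127m$ variables. By Lemma 2.1 and $\mathbb Eh^2\le1$,

$$
\sum_{u<v}\|H^{uv}\|^2\le10m^2,\qquad\sum_{u<v}|w^{uv}|^2\le10m .
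$$

The chosen $H:=H^{uv}$ and $w:=w^{uv}$ therefore satisfy

$$
|w|^2\le\frac{40m}{N(N-1)},\qquad\|H\|\le\frac{\sqrt{40}}{127}<\frac1{20}.
$$

The uniform measure on $\{x:x_v=sx_u\}$ has density $1+sx_ux_v$. Under this measure, the Gram matrix of the $f_j$ is $I+sH$, and their inner products with $h$ form the vector $sw$. Since $1-h\in\mathcal V$, the new value $\psi'$ satisfies

$$
\begin{aligned}
1-\psi'&=\min_c\ \mathbb E\Big[\big(h-\textstyle\sum_jc_jf_j\big)^2(1+sx_ux_v)\Big]\\
&=1-\psi+s\,\mathbb E[h^2x_ux_v]-w^T(I+sH)^{-1}w\\
&\ge1-\psi-\tfrac{20}{19}|w|^2 .
\end{aligned}
$$

The sum of $1/(N(N-1))$ over $N>127m$ is $1/(127m)$. At termination, therefore,

$$
\psi\le\frac1{800}+\frac{20}{19}\cdot\frac{40}{127}<\frac13 .
$$

With the final $N$ and $h$, define

$$
Z:=\mathbb E[h\,xx^T]/\mathbb Eh\in\mathcal S^N .
$$

Its diagonal is $e$. Since $h\in\mathcal Q_N$,

$$
\|Z-I\|^2=\frac{2\operatorname{Var}h}{(1-\psi)^2}=\frac{2\psi}{1-\psi}\le1 .
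$$

Thus $Z$ is a correlation matrix.

The substitutions express the original variables as $Tx$, where $T$ is an $n\times N$ matrix with a single nonzero entry $\pm1$ in each row. The orthogonality of $h$ to $\mathcal V$ says that

$$
\langle T^TAT,Z\rangle=\ell(A)\qquad\forall\,A\in\mathcal L .
$$

Together with the diagonal, these are at most $N+m\le128m$ equations. By fact (i), they have a solution $Z'\succeq0$ of rank at most $16\sqrt m$. Take $Y:=TZ'T^T$. □

We make three comments.

(R1) Taking $\ell=0$ proves the last statement of Theorem 1.1. For equations $X_{il}=0$ on the $m$ edges of a graph, a bound of order $\sqrt m$ follows from coloring the graph. Proposition 3.2 extends that bound to arbitrary equations.

(R2) By (4), all expectations in the algorithm are computed by matrix multiplication.

(R3) Choosing a good step by averaging a potential is familiar from spectral sparsification [6], and conditioning is used to round semidefinite hierarchies [2]. Here the basis of $\mathcal V$ is renormalized at every step. As a result, the conditioning of the equations never has to be tracked, and no logarithm is lost.

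### 3.2. Right-hand sides bounded by the nuclear norm.

The ratio $\|A\|_*/\|A\|$ can be as large as $\sqrt n$. The next result therefore allows right-hand sides far outside the range of Proposition 3.2. Inverting an entrywise function before Gaussian sampling is an idea of Krivine [14].

**PROPOSITION 3.3.** *Let $\mathcal L$ be as in Proposition 3.2, and suppose that $|\ell(A)|\le\|A\|_*/(1200\sqrt m)$ on $\mathcal L$. Then there is a correlation matrix $Y$ of rank at most $16\sqrt m+1$ such that $\langle A,Y\rangle=\ell(A)$ for all $A\in\mathcal L$.*

*Proof.* By the Hahn–Banach theorem, $\ell=\langle\cdot,B\rangle$ for a symmetric $B$ with $\|B\|_2\le1/(1200\sqrt m)$. Deleting the diagonal of $B$ does not change $\ell$ and at most doubles this norm. So we take $B$ hollow with $\|B\|_2\le1/(600\sqrt m)$.

Put $\alpha:=1/(110\sqrt m)$ and $B':=\exp(1)B/\alpha$. Then $\|B'\|_2\le1/2$. Define

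$$
\Sigma:=I+\big(\operatorname{arcsinh}B'_{il}\big)_{i,l}.
$$

The Taylor series of arcsinh is odd, with coefficients bounded by $1$ in absolute value. Fact (ii) gives $\|\Sigma-I\|_2\le2/3$, so $\Sigma$ is a correlation matrix.

Let $g\sim N(0,\Sigma)$ and $x_i:=\sin g_i$. From $\mathbb E[\sin g_i\sin g_l]=\exp(-1)\sinh\Sigma_{il}$, we obtain

$$
\mathbb E[xx^T]=\exp(-1)\big(\sinh(1)I+B'\big)\preceq I .
$$

In particular, $\mathbb E[\alpha x^TAx]=\ell(A)$ for $A\in\mathcal L$. By fact (iii),

$$
\operatorname{Var}(x^TAx)\le\tfrac53\cdot4\,\mathbb E|Ax|^2\le7\|A\|^2 .
$$

Summing over an orthonormal basis of $\mathcal L$, we find a realization $x$ with

$$
|\ell(A)-\alpha x^TAx|\le\alpha\sqrt{7m}\,\|A\|\le\|A\|/40\qquad\forall\,A\in\mathcal L .
$$

Let $D:=I-\alpha\operatorname{Diag}(x_1^2,\dots,x_n^2)\succeq I/2$. Then $\|A\|\le2\|D^{1/2}AD^{1/2}\|$. Proposition 3.2 therefore applies to the space $D^{1/2}\mathcal LD^{1/2}$ and the functional

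$$
D^{1/2}AD^{1/2}\mapsto\ell(A)-\alpha x^TAx .
$$

If $Y'$ is the resulting matrix, take $Y:=\alpha xx^T+D^{1/2}Y'D^{1/2}$. □

## 4. Rank reduction with an approximate diagonal.

### 4.1. Finitely many norm constraints.

The first reduction preserves $m$ equations exactly and $M$ norms approximately. Its proof is a deterministic matrix version of the partial coloring walk of Lovett and Meka [18]. See Jain [12] for discrepancy methods in semidefinite rank reduction.

**LEMMA 4.1.** *Let $B_1,\dots,B_m\in\mathcal S^p$ and $u_1,\dots,u_M\in\mathbb R^p$, with $m,M\ge1$, and let $0<\delta\le1$. There is $Y\succeq0$ such that, for all $j$ and $i$,*

$$
\langle B_j,Y\rangle=\operatorname{trace}(B_j),\qquad(1-\delta)|u_i|^2\le u_i^TYu_i\le\exp(\delta)|u_i|^2,
$$

*and*

$$
\operatorname{rank}(Y)\le r_0:=\max\{7\sqrt m,\ 3600\,\delta^{-2}\log(2M)\}.
$$

*Proof.* If $p\le r_0$, take $Y=I$. Otherwise we perform the following round, for which the $u_i$ may be taken to be unit vectors. Put

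$$
\theta:=\tfrac14\sqrt{p\log(2M)},\qquad\Phi(Z):=\sum_i\cosh(\theta\,u_i^TZu_i).
$$

Start from $Z=0$ and maintain $\|Z\|_2\le1$. Let $E$ be the span of the eigenvectors of $Z$ with eigenvalues in $(-1,1)$.

While $\dim E>p/2$, consider the symmetric matrices with range in $E$ that are orthogonal to $Z$, to $\nabla\Phi(Z)$, and to all $B_j$. They form a space of dimension at least $p^2/8-m-2\ge p^2/16$. As $T$ runs over an orthonormal basis of this space, $\sum_T(u_i^TTu_i)^2\le1$ for each $i$. Hence some basis element satisfies

$$
\sum_i\cosh(\theta\,u_i^TZu_i)(u_i^TTu_i)^2\le16\,\Phi(Z)/p^2 .
$$

Replace $Z$ by $Z+tT$, where $t\in(0,1/\theta]$ is as large as $\|Z+tT\|_2\le1$ allows.

For $|b|\le1$, we have $\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a$. So the step multiplies $\Phi$ by at most $1+16\theta^2t^2/p^2$. It increases $\|Z\|^2$ by $t^2$, and hence $\sum t^2\le p$. Each step either has $t=1/\theta$ or lowers $\dim E$. The round therefore ends within $p\theta^2+p$ steps, with $\Phi(Z)\le M\exp(16\theta^2/p)$. This gives

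$$
|u_i^TZu_i|\le8\sqrt{\log(2M)/p}\qquad\forall\,i .\tag{5}
$$

At least $p/2$ eigenvalues of $Z$ now equal $\pm1$. After changing the sign of $Z$ if necessary, we can write $I+Z=WW^T$, where $W$ has at most $3p/4$ columns. Replace $B_j$ by $W^TB_jW$ and $u_i$ by $W^Tu_i$. The traces are unchanged, and (5) bounds the relative change of each squared norm.

Repeat until the dimension is at most $r_0$. The relative changes sum to at most

$$
\frac{8}{1-\sqrt3/2}\sqrt{\frac{\log(2M)}{r_0}}\le\delta .
$$

If $\overline W$ is the product of the successive factors, then $Y:=\overline W\,\overline W^T$ has the required properties. □

### 4.2. Arbitrarily many norm constraints.

The second reduction bounds every diagonal entry, at no cost in $n$. In exchange, it preserves the equations only approximately.

**LEMMA 4.2.** *Let $W$ have $n$ rows $w_i$, with $WW^T\preceq KI$. Let $0<\delta\le1$ and $k\ge1$. There is a random $n\times k$ matrix $V$, with rows $v_i$ satisfying $|v_i|^2\le(1+\delta)|w_i|^2$, such that for every $A\in\mathcal S^n$,*

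$$
\mathbb E\,|\langle A,VV^T-WW^T\rangle|\le\sqrt2\,\|W^TAW\|+4K\exp(-k\delta^2/32)\,\|A\|_* .
$$

*Proof.* Zero rows of $W$ may be discarded. Let $G:=W\Gamma$, where $\Gamma$ has $k$ columns and independent $N(0,1/k)$ entries. Then $\langle A,GG^T-WW^T\rangle$ has mean zero and variance $2\|W^TAW\|^2/k$. This accounts for the first term.

Obtain $V$ from $G$ by setting to zero each row that violates the norm bound, and put $\Delta:=G-V$. The $i$th row of $\Delta$ is $|w_i|\varphi(y_i)$, where

$$
y_i:=\Gamma^Tw_i/|w_i|\sim N(0,I_k/k),\qquad\varphi(y):=y\,\mathbf 1_{\{|y|^2>1+\delta\}} .
$$

Let $\tau:=\mathbb E|\varphi(y_i)|^2\le1$. The Cauchy–Schwarz inequality and fact (iii) give $\tau\le\sqrt3\exp(-k\delta^2/16)$.

Let $R$ be the Gram matrix of the vectors $w_i/|w_i|$. The Hermite expansion of the odd function $\varphi$ gives

$$
\mathbb E\langle\varphi(y_i),\varphi(y_l)\rangle=\sum_{d\ge1}a_dR_{il}^d,\qquad a_d\ge0,\quad\sum_da_d=\tau .
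$$

Hence, by fact (ii),

$$
\mathbb E[\Delta\Delta^T]=\sum_{d\ge1}a_d\,(WW^T)\circ R^{\circ(d-1)}\preceq\tau KI .
$$

For a unit vector $z$, it follows that

$$
\mathbb E\,\big||G^Tz|^2-|V^Tz|^2\big|\le\mathbb E\big[2|G^Tz||\Delta^Tz|+|\Delta^Tz|^2\big]\le3K\sqrt\tau .
$$

Apply this to the eigenvectors of $A$, and use $3\cdot3^{1/4}<4$. □

## 5. The rank bounds.

Throughout this section, let

$$
X_1:=X_0-\varepsilon I,\qquad U:=X_1^{1/2},
$$

and let $u_i$ be the rows of $U$. Then $|u_i|^2=1-\varepsilon$. Since $\mathcal L$ is hollow, $X_0$ may be replaced by $X_1$ in (3).

### 5.1. Proof of Theorem 1.1.

We split $X_1$ into two parts. The first has only boundedly many rows that are not negligible, which suits Lemma 4.1. The second is almost invisible to the equations, which suits Lemma 4.2.

*Proof.* The case $X_0=I$ was settled in (R1). We may assume $\mathcal L\ne\{0\}$, since otherwise $X=ee^T$ will do. Set

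$$
\delta:=\varepsilon/4,\qquad\Lambda:=10^4m^{3/2}K/\varepsilon,\qquad q:=\lceil\Lambda^2\rceil,\qquad p:=mq .
$$

*Step 1: the splitting.* Let $(\hat A_j)$ be an Auerbach basis of $\mathcal L$ for the nuclear norm. Then $\|U\hat A_jU\|_*\le K$. For each $j$, take orthonormal eigenvectors of $U\hat A_jU$ for its $\min\{q,n\}$ eigenvalues of largest absolute value. Let $P$ be the orthogonal projection onto the span of all these vectors, and let $Q:=I-P$.

The remaining eigenvalues have absolute value at most $K/q$, and their absolute values sum to at most $K$. Hence

$$
\operatorname{rank}(P)\le p,\qquad\|QU\hat A_jUQ\|\le K/\sqrt q\le K/\Lambda .\tag{6}
$$

We treat the two terms of $X_1=UPU+UQU$ separately.

*Step 2: the term $UPU$.* Call an index $i$ large if $|Pu_i|^2>\varepsilon/(4p)$. Since $\sum_i|Pu_i|^2\le Kp$, there are at most $M:=\lceil4Kp^2/\varepsilon\rceil$ large indices.

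Apply Lemma 4.1 on the range of $P$. Use the matrices $PU\hat A_jUP$ and $P$, and the vectors $Pu_i$ with $i$ large. We obtain $Y=PYP\succeq0$ of rank $O(\sqrt m+\varepsilon^{-2}\log\Lambda)$ such that

$$
\langle A,UYU\rangle=\langle A,UPU\rangle\qquad\forall\,A\in\mathcal L .\tag{7}
$$

Moreover, $\|Y\|_2\le\operatorname{trace}(Y)=\operatorname{trace}(P)\le p$. The lemma controls the large indices, and this norm bound controls the others. Thus

$$
(UYU)_{ii}\le\exp(\delta)|Pu_i|^2+\varepsilon/4\qquad\forall\,i .\tag{8}
$$

*Step 3: the term $UQU$.* Apply Lemma 4.2 with $W:=UQ$ and $k:=\lceil32\delta^{-2}\log(4\Lambda)\rceil$. By (6), some realization $V$ satisfies

$$
\sum_j|\langle\hat A_j,VV^T-UQU\rangle|\le\frac{(\sqrt2+1)mK}{\Lambda}\le\frac{\varepsilon}{2400\sqrt m}.
$$

Put $X':=UYU+VV^T$. By (7) and the Auerbach property,

$$
|\langle A,X_1-X'\rangle|\le\frac{\varepsilon\,\|A\|_*}{2400\sqrt m}\qquad\forall\,A\in\mathcal L .\tag{9}
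$$

By (8) and the bound on the rows of $V$,

$$
X'_{ii}\le\exp(\delta)(1-\varepsilon)+\frac\varepsilon4\le\frac{1-\varepsilon}{1-\varepsilon/4}+\frac\varepsilon4\le1-\frac\varepsilon2 .
$$

*Step 4: the exact correction.* Let $D:=I-\operatorname{Diag}(\operatorname{diag}(X'))$. Then $D\succeq(\varepsilon/2)I$, so

$$
\|A\|_*\le(2/\varepsilon)\|D^{1/2}AD^{1/2}\|_* .
$$

By (9), Proposition 3.3 applies to the space $D^{1/2}\mathcal LD^{1/2}$ and the functional $D^{1/2}AD^{1/2}\mapsto\langle A,X_1-X'\rangle$. Let $Y'$ be the resulting correlation matrix. Then

$$
X:=X'+D^{1/2}Y'D^{1/2}
$$

is positive semidefinite, has unit diagonal, and satisfies (3). Its rank is $O(\sqrt m+\varepsilon^{-2}\log\Lambda)$.

It remains to remove $m$ from the logarithm. If $m\le\varepsilon^{-8}$, then $\log m\le8\log(1/\varepsilon)$. Otherwise, $\varepsilon^{-2}\log m\le m^{1/4}\log m\le4\sqrt m$. In both cases (2) follows. □

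### 5.2. Proof of Theorem 1.3.

*Proof.* Apply Lemma 4.1 with $\delta:=\varepsilon$ to the matrices $UA_jU$ and the $n^2$ vectors $u_i$ and $u_i\pm u_l$, $i<l$. Let $X':=UYU$. This matrix satisfies (3), and its rank is at most $7\sqrt m+7200\,\varepsilon^{-2}\log(2n)$. Its diagonal satisfies

$$
1-2\varepsilon\le(1-\varepsilon)^2\le X'_{ii}\le(1-\varepsilon)\exp(\varepsilon)\le1 .
$$

By polarization, for $i\ne l$,

$$
|X'_{il}-(X_0)_{il}|\le(\exp(\varepsilon)-1)(1-\varepsilon)\le\varepsilon .
$$

Let $D:=I-\operatorname{Diag}(\operatorname{diag}(X'))$, so that $0\preceq D\preceq2\varepsilon I$. Proposition 3.2, applied to $D^{1/2}\mathcal LD^{1/2}$ with $\ell=0$, gives a correlation matrix $Y'$ of rank at most $16\sqrt m$. Then $X:=X'+D^{1/2}Y'D^{1/2}$ has the stated properties.

Lemma 4.1, Algorithm 3.1, and the reduction in fact (i) each take polynomially many deterministic steps of the stated kind. □

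### 5.3. The optimal value.

Let $d_r$ be the least value of $\|X-C\|$ over the feasible set of (1). Thus $d_n$ is the value of the convex problem without a rank constraint.

**COROLLARY 5.1.** *Suppose that some $X_0\in\mathcal F$ satisfies $X_0\succeq\varepsilon I$ with $\varepsilon>0$, and let $0<t\le1$. If*

$$
r\ge23\sqrt m+7200\,(t\varepsilon)^{-2}\log(2n),
$$

*then (1) is feasible and $d_n/n\le d_r/n\le d_n/n+5t$.*

*Proof.* Let $X^*$ solve the convex problem. The matrix $(1-t)X^*+tX_0$ belongs to $\mathcal F$, dominates $t\varepsilon I$, and is within $2t$ of $X^*$ in every entry. Apply Theorem 1.3 to it, with $t\varepsilon$ in place of $\varepsilon$. □

Thus, under this hypothesis, the rank constraint adds at most $5t$ to the root-mean-square error, while all equations remain exact.

## 6. Optimality of the bound.

The second term of (2) is forced by a single equation. That equation makes any solution approximately a linear image of a fixed point set. Related logarithmic obstructions appear for Grothendieck inequalities on graphs [1] and for linear dimension reduction [15]. We need a one-sided form of the latter and prove it here.

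**LEMMA 6.1.** *Let $K$ exceed a sufficiently large absolute constant, and let $K^{-1/10}\le\varepsilon\le1/2$. Put*

$$
d:=\lceil8\varepsilon^{-2}\log K\rceil,\qquad\eta:=26\varepsilon,\qquad r_1:=\frac{\log K}{600\eta^2}.
$$

*There are $q=O(K^{13/30}\log^3K)$ unit vectors $u_1,\dots,u_q\in\mathbb R^d$, the first $d$ of which form the standard basis, such that every $B\succeq0$ of rank at most $r_1$ satisfies*

$$
\max_iu_i^TBu_i\ge\frac{1+\eta}{1+\varepsilon}\cdot\frac{\operatorname{trace}(B)}d .\tag{10}
$$

*Proof.* Fix such a matrix $B\neq0$. Let $g$ have the standard Gaussian law $\gamma$, and put $\xi:=g^TBg-\operatorname{trace}(B)$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

$$
\mathbb P(\xi\ge0)\ge\frac{(\mathbb E|\xi|)^2}{4\,\mathbb E\xi^2}\ge\frac{(\mathbb E\xi^2)^2}{4\,\mathbb E\xi^4}\ge\frac1{60}.
$$

Let $\nu$ be the centered Gaussian law with variance $1+\eta$ on the range of $B$ and variance $1$ on its orthogonal complement. The event

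$$
\Omega:=\{g:g^TBg\ge(1+\eta)\operatorname{trace}(B)\}
$$

then has $\nu(\Omega)\ge1/60$. The relative entropy of $\nu$ with respect to $\gamma$ is at most $r_1\eta^2/4$. By the data processing inequality, it is at least $\nu(\Omega)\log(1/\gamma(\Omega))-\log2$. Therefore

$$
\gamma(\Omega)\ge2^{-60}\exp(-15r_1\eta^2)=2^{-60}K^{-1/40}.
$$

By fact (iii), $|g|^2>(1+\varepsilon)d$ has probability at most $1/K$. So, for large $K$, the set of unit vectors $u$ for which $u^TBu$ is at least the right-hand side of (10) has uniform measure at least $K^{-1/30}$.

These sets are preimages of halfspaces under $u\mapsto uu^T$, so their VC dimension is $O(d^2)$. By fact (v), some $O(d^2K^{1/30}\log K)$ points meet all of them. Add the standard basis, and use $d=O(K^{1/5}\log K)$. □

*Proof of Theorem 1.2.* We give one example for each term. The one with the larger rank proves the theorem. An equation may be repeated to bring the count up to $m$.

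For the first term, let $n$ be the largest integer with $n(n-1)/2\le m$, and require all off-diagonal entries to vanish. Then $\mathcal F=\{I\}$ and $n>\sqrt m$. This also settles the case of bounded $K$, because $\varepsilon^{-2}\log K\le K^{1/5}\log K$.

For the second term, let $K$ be large and take the vectors of Lemma 6.1. Put $s:=\lceil6q/\varepsilon\rceil$ and $n:=qs$. Then $n=O(K^{29/30}\log^6K)$, so $n\le K$. Divide the indices into $q$ groups of size $s$, and define

$$
(X_0)_{(i,a),(l,b)}:=(1-\varepsilon)\langle u_i,u_l\rangle+\varepsilon\,\mathbf 1_{\{(i,a)=(l,b)\}} .
$$

This is a correlation matrix with $\varepsilon I\preceq X_0\preceq KI$.

Given a correlation matrix $X$, write it as a Gram matrix of unit vectors. Let $y_i$ be the average of the vectors in group $i$, and let $W:=[y_1,\dots,y_d]$. The quantity

$$
F(X):=\frac{\|W\|^2}d-\frac3{2\varepsilon}\sum_{i=1}^q|y_i-Wu_i|^2
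$$

is linear in $X$. Our single equation is $F(X)=F(X_0)$.

For $X_0$, we may take $y_i=(\sqrt{1-\varepsilon}\,u_i,\sqrt{\varepsilon/s}\,f_i)$ with orthonormal $f_i$. Then $|y_i-Wu_i|^2\le2\varepsilon/s$, and so

$$
F(X_0)\ge1-\varepsilon-3q/s\ge1-\tfrac32\varepsilon .
$$

Now let $X\in\mathcal F$. Since $|y_i|\le1$, we have $\|W\|^2/d\le1$. The equation then forces

$$
\|W\|^2/d\ge1-\tfrac32\varepsilon,\qquad|y_i-Wu_i|\le\varepsilon\quad\forall\,i .
$$

In particular, $|Wu_i|\le1+\varepsilon$ for all $i$. If $\operatorname{rank}(X)\le r_1$, then (10) applies to $B:=W^TW$ and gives

$$
1+26\varepsilon\le\frac{(1+\varepsilon)^3}{1-\frac32\varepsilon}.
$$

The right-hand side is convex in $\varepsilon$ on $[0,1/2]$, with values $1$ and $27/2$ at the endpoints. It is therefore at most $1+25\varepsilon$, a contradiction. Hence $\operatorname{rank}(X)>r_1$. □

(R4) Take $K$ equal to a prescribed order $n$, and pad the examples with an identity block. This shows that the rank in Theorem 1.3 is also optimal up to a constant factor when $n^{-1/10}\le\varepsilon\le1/2$ and $m\le n(n-1)/2$.

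## 7. Conclusion.

When $m$ linear equations are satisfied by a correlation matrix with spectrum in $[\varepsilon,K]$, the number of factors needed to satisfy them exactly is bounded independently of the number of variables. For $\varepsilon\le1/2$ and $K\ge\varepsilon^{-10}$, its worst-case order is $\sqrt m+\varepsilon^{-2}\log K$. The constants have not been optimized, and we make no claim about numerical performance.

Two questions remain. The first is whether the unit diagonal is entirely free when $I\in\mathcal F$. That is, does $m<r(r+1)/2$ guarantee a solution of rank at most $r$? This would be best possible by the first example in section 6. For $n\le r+2$, it follows from fact (i) and [4].

The second is the correct order when $K<\varepsilon^{-10}$. In that range we do not know whether the second term of (2) can be reduced.
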